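# How Fast Must a Real-Time Spatiotemporal Tube Move? Sharp Bounds for a Corridor in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatiotemporal tube (STT) is a moving ball that leads a system with unknown dynamics to a target in prescribed time. It can be computed offline from known obstacle trajectories, or generated in real time. We determine how much faster the real-time tube has to move. The setting is a straight corridor in $\mathbb R^n$, $n\ge3$, whose radius is $R$ times the required clearance and whose length and time horizon are proportional to $R$. There are $n_o$ ball obstacles, which may overlap and move arbitrarily at speed at most one. Offline, speed 3 suffices for up to $c_0R^{n-1}$ obstacles, where $c_0$ depends only on $n$, and a larger multiple of $R^{n-1}$ can block the corridor. For large $R$ and $R^{1+\varepsilon}\le n_o\le c_0R^{n-1}$, the least speed at which a deterministic real-time generator succeeds against every obstacle motion is

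$$\Theta\!\left(\sqrt{\log R}+\frac{\log R}{\log (R^{n-1}/n_o)}\right).$$

In particular, a logarithmic speed advantage is necessary and sufficient to match the worst-case offline guarantee up to a constant factor. The generator senses current obstacle positions within a range of order $R$, and a closed-form controller keeps an unknown pure-feedback system inside the tube. The constants depend on $n$ and $\varepsilon$ and are not optimized.

## 1 Introduction

A robot that must reach a target on time among moving obstacles rarely knows where those obstacles will go. It has to compensate by reacting quickly. A basic design question is whether speed can replace this missing knowledge, and how much speed is needed.

The STT framework isolates this question from the dynamics of the robot. One first builds a safe moving region, and a model-free funnel controller then keeps the output inside it. Das, Basu and Jagtap [2] build the region offline from the full obstacle trajectories. Das, Upadhyay and Jagtap [1] generate a ball-shaped tube from current measurements. Their guarantee assumes that the generated center is clear of the obstacles at the final time, and it gives no quantitative bound on the speed of the tube. They note that the method is sound but not complete. This leaves open whether any real-time method can handle the environments that an offline method handles.

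Reactive navigation laws with global proofs are available for suitably separated obstacles [3]. Without separation, the problem becomes one of evading many pursuers. Chernous'ko [4] showed that a faster point escapes any finite number of them. Abrahamsen et al. [5] treated countably many, with safety distances that decay at least exponentially. Offline versions were studied in [6].

The strongest quantitative results that we know concern cops and a fast robber on a grid of side $R$. In the plane, Balister, Bollobás, Narayanan and Shaw [7] used a multiscale strategy to evade $\exp(\Omega(\log R/\log\log R))$ cops. Gillott [8] improved this to $\Omega(R^{0.03})$, and observed that the method gains little from more speed or more dimensions. The same paper shows that $O(R^{1.999})$ cops can cover a planar robber of speed 2 at all times, so a moving wall can be thinner than a static one. For an infinitely fast robber in dimension $n$, order $R^{n-1}$ cops are needed, by a result of Mehrabian refined in [9]. To our knowledge, no earlier evasion strategy reaches that order with a subpolynomial speed ratio.

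We determine the required speed for a corridor task. Lengths are measured in units of the clearance, obstacles have speed at most one, the tube has speed at most $\lambda$, and the corridor radius $R$ is large. The contributions are as follows.

- For $n\ge2$ and $\lambda\ge C\sqrt{\log R}$, we construct a real-time tube that avoids $cR^{n-1-C/\lambda}$ obstacles, provided they start outside the initial set. No separation between obstacles is assumed (Theorem 3.5).
- For $n\ge3$, we prove two matching converses for all deterministic real-time generators. A wall of $CR^{n-1-c/\lambda}$ obstacles stops every generator of speed $\lambda\ge1$ (Theorem 4.1). If $\lambda\le c_\varepsilon\sqrt{\log R}$, then $R^{1+\varepsilon}$ obstacles already do so (Theorem 4.2).
- These bounds give the formula in the abstract (Theorem 4.3). A standard funnel controller transfers the positive result to unknown pure-feedback systems with positive definite input gains (Theorem 5.1).

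## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\mathcal B(x,r)$ for the closed Euclidean ball, $\mathbf e$ for the first coordinate vector, and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ depend only on $n$.

### 2.2 System Definition

As in [1, 2], the plant is

$$\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}+w_i\quad(1\le i\le N),\qquad x_{N+1}=u,\qquad y=x_1, \tag{1}$$

where $x_i\in\mathbb R^n$ and $\bar x_i=(x_1,\dots,x_i)$.

**Assumption 1.** The unknown maps $f_i,g_i$ are locally Lipschitz on $\mathbb R^{ni}$. The disturbances $w_i$ are measurable and bounded. There is an unknown $g_0>0$ with $(g_i+g_i^\top)/2\succeq g_0I$ everywhere.

### 2.3 Problem Formulation

The unsafe set is $\mathbf U(t)=\bigcup_{j=1}^{n_o}\mathcal B(o_j(t),\rho_o)$, and the tube is $\Gamma(t)=\mathcal B(\sigma(t),\rho)$. We choose units so that the *clearance* $\rho+\rho_o$ and the obstacle speed bound both equal one. The speed of the tube is therefore a speed ratio.

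**Definition 2.1 (Corridor task).** The output space $\mathbf Y$ is the closed $R$-neighborhood of the segment $[0,20R\mathbf e]$. The initial set is $\mathbf S=\mathcal B(0,R)$, the target is $\mathbf T=\mathcal B(20R\mathbf e,R)$, and the prescribed time is $t_c=10R$. An obstacle motion is *admissible* if every $o_j$ is 1-Lipschitz and $\mathbf U(0)\cap\mathbf S=\mathbf U(t_c)\cap\mathbf T=\emptyset$. The tube is an *STT* for this motion if $\sigma(0)=0$, $\Gamma(t_c)\subset\mathbf T$, and

$$\Gamma(t)\subset\mathbf Y,\qquad \|\sigma(t)-o_j(t)\|>1\qquad\text{for all }j\text{ and }t\in[0,t_c].$$

**Definition 2.2 (Real-time generator).** A *real-time generator of speed $\lambda$* assigns a $\lambda$-Lipschitz center $\sigma$ to each admissible motion, in such a way that $\sigma|_{[0,t]}$ depends only on the motion on $[0,t]$. It is *valid* if it always produces an STT.

**Problem 2.3.** Determine the infimum $\lambda^*(R,n_o)$ of the speeds of valid real-time generators.

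All our bounds are uniform in $\rho\in[0,1]$. The offline benchmark is elementary.

**Proposition 2.4.** *Let $n\ge2$ and $R\ge5$. If $n_o<(R/320)^{n-1}$, every admissible motion has an STT of speed at most 3. There is a static admissible configuration of $O(R^{n-1})$ obstacles with no STT.*

**Proof.** For $\xi\perp\mathbf e$ with $\|\xi\|\le R/2$, consider $\sigma(t)=2t\mathbf e+(t/t_c)\xi$. Its speed is below $2.01$, so no collision occurs before time $R/4$.

Fix an obstacle. The function $2t-\mathbf e\cdot o_j(t)$ increases at rate at least one. A collision is therefore confined to a time interval in $[R/4,t_c]$ of length at most 2 that does not depend on $\xi$. Fix $t_0$ in that interval. A collision forces $(t_0/t_c)\xi$ to lie within distance 4 of the lateral component of $o_j(t_0)$. Since $t_0/t_c\ge1/40$, the obstacle excludes only values of $\xi$ in a ball of radius 160. Comparing $(n-1)$-dimensional volumes proves the first claim.

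For the second, place obstacles on a 1-net of the middle cross-section of $\mathbf Y$. ∎

## 3 Designing the Real-Time Tube

We first solve a station-keeping problem. The center starts at the origin, moves at constant speed $v$, and must stay nearby forever among 1-Lipschitz obstacles. Theorem 3.5 adds the motion toward the target.

As in [7], a coarse path is refined through a hierarchy of scales. There are about $\log R$ scales, so we cannot lose a constant factor per scale in either the number of obstacles or the length of the path. The construction loses a factor $1+O(1/v)$ in the first and $1+O(1/v^2)$ in the second.

### 3.1 Scales and Risk

Set

$$a=\tfrac1{6n},\quad C_0=16^n,\quad N_0=5C_0+1,\quad K=44\sqrt n\,N_0,\quad b=4N_0K.$$

Fix a multiple $A$ of 4 such that

$$A\ge256N_0^2,\qquad (2A)^{1-a}(4C_0)^a\le A/4. \tag{2}$$

Put $\beta=AK$ and $D=2\sqrt n\,A^{2n+1}$. These constants depend only on $n$. For levels $k=0,\dots,\ell$, define

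$$\delta=\frac{12DA}{v},\quad r_k=4A^k,\quad d_k=Dr_k,\quad \Lambda_k=\frac{d_k}{\delta},\quad E_k=9^{-n}(1+36\delta)^{-nk}.$$

We assume that

$$\delta\le1/A,\qquad \ell\delta^2\le1. \tag{3}$$

The obstacle density at level $k$, with inflation $\theta\ge0$, is

$$U_k^\theta(t,x)=\sum_{j=1}^{n_o}\prod_{i=1}^n\frac1{r_k}\Big(1+\theta-\frac{|o_{j,i}(t)-x_i|}{r_k}\Big)_+ .$$

It increases with $\theta$. The speed bound on the obstacles gives

$$U_k^\theta(t',x)\le U_k^{\theta'}(t,x)\qquad\text{whenever }|t'-t|\le(\theta'-\theta)r_k. \tag{4}$$

A level-$k$ path is refined by translating it. The offsets lie in the cube $Q_k$, and preferably in its inner part $Q_k^\circ$:

$$Q_k=[-(A-1)r_{k-1},(A-1)r_{k-1}]^n,\qquad Q_k^\circ=[-r_k/4,r_k/4]^n.$$

**Lemma 3.1.** *For $k\ge1$, $0\le\theta\le\frac12$, and all $t,x$:*

1. *For a fixed distribution of $\xi$ on $Q_k$, $\ \mathbb E\,U_{k-1}^\theta(t,x+\xi)\le(1+12\theta)^nU_k^{\theta/A}(t,x)$.*
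2. *For $\xi$ uniform on $Q_k^\circ$, $\ \mathbb E\,U_{k-1}^1(t,x+\xi)\le C_0U_k^0(t,x)$.*
3. *For every $\xi\in Q_k$, $\ U_{k-1}^\theta(t,x+\xi)\le A^{2n}U_k^{\theta/A}(t,x)$.*
4. *For every $\xi\in Q_k^\circ$, $\ U_{k-1}^1(t,x+\xi)\le(4A)^nU_k^0(t,x)$.*

**Proof.** We use product distributions, so it suffices to treat one obstacle and one coordinate, in units of $r_{k-1}$. The fine factor is $\varphi_\theta(y-\xi)$, where $\varphi_\theta(y)=(1+\theta-|y|)_+$. The coarse factor with inflation $\theta/A$ is $A^{-2}(A+\theta-|y|)_+$.

For part 1, give the integer $i$ probability $c_i/A^2$, where $c_i=(A-|i|)_+$. Suppose $|y|\le A-\frac12$. Linear interpolation gives $\sum_ic_i\varphi_0(y-i)=A-|y|$. Replacing $\varphi_0$ by $\varphi_\theta$ changes at most three terms. Each changes by at most $\theta(A-|y|+\frac32)\le4\theta(A-|y|)$. If $|y|>A-\frac12$, only one of $i=\pm(A-1)$ can contribute, and the sum equals $(A+\theta-|y|)_+$.

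Part 3 follows from $|y-\xi|\ge|y|-(A-1)$.

In parts 2 and 4, the fine factor vanishes unless $|y|\le A/4+2\le A/2$. There the coarse factor is at least $1/(2A)$. The fine factor has mean at most $8/A$ and maximum 2. ∎

### 3.2 Maneuvers

**Definition 3.2 (Maneuver).** A *level-$k$ maneuver* starting at time $t_0$ consists of a unit-speed polygonal path $\gamma:[0,L+d_k]\to\mathbb R^n$ and a function $\mu$ on the same interval. We call $\gamma|_{[0,L]}$ the *body* and the remaining part the *runway*. We require that $d_k\le L\le\Lambda_k$, that the body has at most one interior corner, and that

$$\mu(s)\ge U_k^\delta(t,\gamma(s))\ \text{ for all } t\in[t_0,t_0+4L/v],\qquad m:=\int_0^{L+d_k}\mu\le E_k. \tag{5}$$

We call $\mu$ the *risk bound*, $m$ the *risk*, and the time interval in (5) the *window*. The maneuver is *regular* if its body is a segment and $L\ge\Lambda_k/2$. Its *weight* is $\omega=(m/E_k)^a$ if it is regular, and $\omega=1$ otherwise.

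Only the body is executed. The runway will be the beginning of the next maneuver at the same level. The generator stores one offset $\xi_k\in Q_k$ for each $k\ge1$.

**Definition 3.3 (Readiness).** At time $t$, the generator is *0-ready* for $\gamma$ if $\sigma(t)=\gamma(0)$. It is *$k$-ready* for $\gamma$ if it is $(k-1)$-ready for $\gamma+\xi_k$ and

$$\int_0^{d_k}U_{k-1}^{2\delta}(t,\gamma(s)+\xi_k)\,ds\le E_{k-1}. \tag{6}$$

Readiness at level $k$ involves only $\gamma|_{[0,d_k]}$.

### 3.3 The Generator

A level-0 maneuver is executed by following its body at speed $v$. For $k\ge1$, a maneuver is executed through level-$(k-1)$ maneuvers, called its *children*. Lemma 3.4 shows that all the choices below can be made.

**Step 1: split into legs.** Cut $[0,L]$ into equal cells with length in $[d_k,2d_k]$. The risk of a run of cells is the integral of $\mu$ over the run and the following length $d_k$. Starting at the first unused cell, take the longest run with risk at most $E_k/C_0$, and call it a *light leg*. If there is no such run, that one cell is a *heavy leg*. Repeat until the body is exhausted.

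The legs are treated in order by Steps 2 and 3. There we shift the parameter so that the current leg is $\gamma|_{[0,L']}$. We write $m'$ for its risk, $t$ for its starting time, and $\xi$ for the current value of $\xi_k$.

**Step 2: choose a new offset.** Measure the obstacle positions. Let $\theta=3\delta$ for a heavy leg and $\theta=1$ for a light leg. Choose $\xi'\in Q_k$, with $\xi'\in Q_k^\circ$ if the leg is light, such that

$$\int_0^{L'+d_k}U_{k-1}^\theta(t,\gamma(s)+\xi')\,ds\le\min(E_{k-1},C_0m'). \tag{7}$$

**Step 3: change the offset.** Build a refined path from $\gamma+\xi$ to $\gamma+\xi'$ in one of two ways.

*Glide.* This is used if $\omega\le A^{-1/2}$ and $\xi\in Q_k^\circ$. The first condition means that the maneuver is regular and $m\le A^{-3n}E_k$, so its whole body is one light leg. Put $h=\frac34\Lambda_{k-1}$. The first child has body $(\gamma+\xi)|_{[0,h]}$. The body of the second is the segment from $\gamma(h)+\xi$ to $\gamma(2h)+\xi'$. Both use the risk bound $U_{k-1}^1(t,\cdot)$. The *tail* is $(\gamma+\xi')|_{[2h,L']}$.

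*Sidestep.* This is used in all other cases. For $z\in[d_k/4,d_k/2]$, the first child has body $(\gamma+\xi)|_{[0,z-d_{k-1}]}$. The body of the second continues along $\gamma+\xi$ to $\gamma(z)+\xi$, and then goes straight to $\gamma(z)+\xi'$. Both use the risk bound $U_{k-1}^{2\delta}(t,\cdot)$. The tail is $(\gamma+\xi')|_{[z,L']}$. Choose $z$ so that $\gamma$ is straight on $[z-d_{k-1},z]$ and the second child has risk at most $E_{k-1}$.

In both cases, cut the tail into the fewest equal pieces of length at most $\Lambda_{k-1}$. These are the bodies of the remaining children, with risk bound $U_{k-1}^\theta(t,\cdot)$. The runway of every child is the next length $d_{k-1}$ of the refined path, which continues along $\gamma+\xi'$ beyond $L'$. Execute the children in order, and then set $\xi_k=\xi'$.

The two kinds of leg serve different purposes. A heavy leg is so short that the obstacles barely move, which allows the nearly lossless average in Lemma 3.1(1). A light leg can afford a constant loss, so it may be long. Where the risk is very small, the offset changes along a shallow slope, and the lateral displacement costs only second-order length. This last effect also underlies Besicovitch's lion-and-man strategy [10].

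### 3.4 Safety and Travel Time

To track the first-order changes in length, define

$$\alpha_k=1+k\delta^2,\qquad Z_k=\sum_{j=1}^k\alpha_{j-1}\xi_j,\qquad \Psi_k=b\sum_{j=1}^kr_j\chi_j,$$

where $\chi_j=1$ if $\xi_j\notin Q_j^\circ$, and $\chi_j=0$ otherwise. By (3), $\alpha_k\le2$, $\|Z_k\|\le4\sqrt n\,r_k$, and $0\le\Psi_k\le2br_k$.

We write $\langle F\rangle$ for the value of $F$ at the end of a maneuver minus its value at the start. In such an expression, $\tau$ is the unit tangent of the body at the corresponding endpoint.

**Lemma 3.4.** *Assume (3) and $k\le\ell$. Suppose the generator is $k$-ready for a level-$k$ maneuver at its starting time. Then the procedure is well defined and changes only $\xi_1,\dots,\xi_k$. The center stays within $2\sqrt n\,r_k$ of the body and at distance greater than 1 from every $o_j$. The generator ends $k$-ready for the runway. The distance $\mathcal L$ traveled satisfies*

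$$\mathcal L\le\alpha_kL+\beta r_k\omega+\langle\tau\cdot Z_k-\Psi_k\rangle\le3L. \tag{8}$$

**Proof.** The second inequality in (8) follows from $\beta+8\sqrt n+2b\le D$ and $L\ge Dr_k$. We prove the rest by induction on $k$.

For $k=0$ we have $\mathcal L=L$. Suppose an obstacle center comes within distance 1 of $\sigma(t)=\gamma(s)$. Then $\mu\ge8^{-n}$ on $[s,s+1]$, contradicting $m\le E_0=9^{-n}$.

Now let $k\ge1$. Parts (i) and (ii) are applied to the legs in order. They use that the generator is $k$-ready for the current leg and that the leg starts within the window (5). They establish both facts for the next leg.

*(i) The choices exist.* For a heavy leg, Lemma 3.1(1) and (5) show that the integral in (7) has mean at most $(1+36\delta)^nm'$. For a light leg, Lemma 3.1(2) gives mean at most $C_0m'\le E_k$. In either case some $\xi'$ satisfies (7). In particular, every tail child has risk at most $E_{k-1}$.

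In a glide, all intermediate offsets lie in $Q_k^\circ$, and $\|\xi'-\xi\|\le\sqrt n\,r_k/2\le\Lambda_{k-1}/4$. The first two children are therefore regular. By Lemma 3.1(4), each has risk at most

$$2(4A)^nm\le A^{2n}m\le E_{k-1}, \tag{9}$$

where the factor 2 allows for the change in arclength.

In a sidestep, the first child has risk at most $E_{k-1}$ by (6). Let $I(z)$ be the risk of the second child. Its path has three parts: a length $d_{k-1}$ on $\gamma+\xi$, a connecting segment of length at most $2\sqrt n\,r_k$, and a runway of length $d_{k-1}$ on $\gamma+\xi'$. Integrate over $z$, using (6), Lemma 3.1(3) and (7) for the respective parts. This gives

$$\int_{d_k/4}^{d_k/2}I(z)\,dz\le d_{k-1}E_{k-1}+2\sqrt n\,r_kA^{2n}m'+d_{k-1}E_{k-1}\le3d_{k-1}E_{k-1}.$$

The straightness requirement leaves a set of $z$ of measure at least $d_k/4-d_{k-1}\ge3d_{k-1}$. Hence some allowed $z$ has $I(z)\le E_{k-1}$.

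Every child body has at most one interior corner. Its length lies in $[d_{k-1},\Lambda_{k-1}]$, because $\Lambda_{k-1}\ge d_k$ and $2\sqrt n\,r_k\le d_{k-1}$. If a tail has more than one piece, all its pieces have length at least $\Lambda_{k-1}/2$. Thus each tail has at most one irregular piece, and the tail of a glide has none.

*(ii) The risk bounds remain valid.* The child bodies of a leg have total length at most $L'+2\sqrt n\,r_k\le\frac43L'$. Consider the children in order. By induction, each completed child has taken time at most $3/v$ times its body length. The window of the next child therefore ends by time $t+6L'/v$.

By the definition of $\delta$, the number $6L'/v$ is at most $\delta r_{k-1}$ for a heavy leg and at most $r_{k-1}/2$ for a light leg. In both cases (4) gives

$$U_{k-1}^{2\delta}(t',\cdot)\le U_{k-1}^\theta(t,\cdot)\qquad\text{for } t\le t'\le t+6L'/v. \tag{10}$$

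This verifies (5) for the tail children and for all children of a glide. The windows of the first two children of a sidestep end by $t+4d_k/v\le t+\delta r_{k-1}$, so (4) verifies (5) for them too.

Each child begins with the runway of the preceding child. The first begins with $(\gamma+\xi)|_{[0,d_{k-1}]}$. The induction hypothesis therefore applies to all children, which proves safety. It also bounds the distance from the body by $\sqrt n\,r_k+2\sqrt n\,r_{k-1}\le2\sqrt n\,r_k$.

The leg lasts at most $4L'/v$, so the next leg starts within the original window. At the end of the leg, (7) and (10) give (6) on the following length $d_k$, with offset $\xi'$. The last child supplies readiness at level $k-1$. Hence the generator is $k$-ready for the next leg, or for the runway if this leg was the last.

*(iii) Counting legs and weights.* Extend each leg other than the last by $3d_k$ to the right, truncating at the end of the path. By the rule in Step 1, the integral of $\mu$ over the extended interval exceeds $E_k/C_0$. Legs have length at least $d_k$, so each point lies in at most five extended intervals. There are therefore at most $5C_0+1=N_0$ legs.

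The number of tail children over all legs is at most $L/\Lambda_{k-1}+N_0\le2A$. Including runways, the legs overlap with multiplicity at most two, and so do the pieces of each tail. By (7), the tail children have total risk at most $4C_0m$. Concavity and (2) give

$$\sum_{\text{regular tail children}}\omega_{\rm child}\le(2A)^{1-a}\Big(\frac{4C_0m}{E_k}\Big)^a\le\frac A4\,\omega. \tag{11}$$

*(iv) Length when sidesteps are used.* Sum (8) over all children. At most $3N_0$ children are not covered by (11), and each has weight at most 1. The connecting segments add at most $2\sqrt n\,N_0r_k$ to the total body length.

The terms in $\Psi_{k-1}$ telescope. The terms $\tau\cdot Z_{k-1}$ also cancel, except at the two ends and at corners of the refined path. There are at most $2N_0+1$ corners, so these terms sum to at most $(4N_0+4)\,4\sqrt n\,r_k$. Also, $\langle\tau\cdot Z_k\rangle\ge-8\sqrt n\,r_k$. By the choice of $K$,

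$$\mathcal L\le\alpha_kL+Kr_k+\beta r_{k-1}\big(3N_0+\tfrac A4\omega\big)+\langle\tau\cdot Z_k-\Psi_{k-1}\rangle.$$

Since $\beta=AK$ and $K+3N_0K\le b$, it follows that

$$\mathcal L\le\alpha_kL+\tfrac14\beta r_k\omega+\langle\tau\cdot Z_k-\Psi_k\rangle+br_k\big(1+\langle\chi_k\rangle\big).$$

If $\omega>A^{-1/2}$, the last term is at most $2br_k\le\frac12\beta r_k\omega$ by (2). If $\omega\le A^{-1/2}$, the body is a single light leg. As no glide was used, $\xi_k$ started outside $Q_k^\circ$, and it ends inside. Then $\langle\chi_k\rangle=-1$ and the last term vanishes. Both cases give (8).

*(v) Length of a glide.* Here $\tau$ is constant and $\langle\chi_k\rangle=0$. By (9), each of the first two children has weight at most $A^{1/3}\omega$. With (11), the total weight of the children is at most $A\omega/2$.

Put $\zeta=\xi'-\xi$. The slanted segment has length

$$\|h\tau+\zeta\|\le h+\tau\cdot\zeta+\frac{\|\zeta\|^2}{2h},$$

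and its direction differs from $\tau$ by at most $2\|\zeta\|/h$. Summing (8) over the children gives

$$\mathcal L\le\alpha_{k-1}L+\tfrac12\beta r_k\omega+\alpha_{k-1}\tau\cdot\zeta+\langle\tau\cdot Z_{k-1}-\Psi_k\rangle+\frac{\|\zeta\|^2+16\sqrt n\,r_{k-1}\|\zeta\|}{h}.$$

The third and fourth terms add up to $\langle\tau\cdot Z_k-\Psi_k\rangle$. The last term is at most $nr_k^2/h$. This is at most $\delta^2L$, because $\delta^2hL\ge\frac38d_{k-1}d_k\ge nr_k^2$. Since $\alpha_k=\alpha_{k-1}+\delta^2$, we obtain (8). ∎

**Theorem 3.5.** *For each $n\ge2$ there are $c_1,C_1>0$ with the following property. Suppose*

$$R\ge C_1,\qquad \lambda\ge C_1\sqrt{\log R},\qquad n_o\le c_1R^{\,n-1-C_1/\lambda}.$$

*Let $\bar\sigma:[0,\infty)\to\mathbb R^n$ be a 2-Lipschitz nominal path. For all 1-Lipschitz obstacle centers starting at distance at least $R$ from $\bar\sigma(0)$, a deterministic causal rule produces a $\lambda$-Lipschitz center with $\sigma(0)=\bar\sigma(0)$ and*

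$$\|\sigma(t)-\bar\sigma(t)\|\le R/2,\qquad\|\sigma(t)-o_j(t)\|>1\qquad\text{for all }j\text{ and }t\ge0.$$

*It measures only obstacles within distance $R$ of $\bar\sigma(t)$. In particular, $\lambda^*(R,n_o)\le\lambda$.*

**Proof.** The relative positions $o_j(t/3)-\bar\sigma(t/3)$ are 1-Lipschitz. We construct a station-keeping center $\tilde\sigma$ for them with $v=(\lambda-2)/3$, and set $\sigma(t)=\bar\sigma(t)+\tilde\sigma(3t)$.

Let $\ell$ be the largest integer with $8d_\ell\le R$. Then $\ell\le\log R$ and $r_\ell\ge R/(8DA)$. For large $C_1$ we have $\delta\le48DA/\lambda$, and (3) holds.

Let the level-$\ell$ path shuttle along $[0,d_\ell\mathbf e]$. Each traversal is a maneuver whose runway is the return trip. The constant $n_o(2/r_\ell)^n$ is a risk bound at all times. The risk is at most $E_\ell$ provided

$$n_o\le\frac{r_\ell^{\,n-1}E_\ell}{2^{n+1}D}.$$

Since $E_\ell\ge9^{-n}R^{-36n\delta}$, this follows from the hypothesis for suitable $c_1,C_1$.

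Start with all offsets zero. The integrals in (6) vanish at time zero, so the generator is ready. Apply Lemma 3.4 to the traversals in turn. Each takes time at least $d_0/v$, so $\tilde\sigma$ is defined for all time. It is safe and satisfies $\|\tilde\sigma\|\le2d_\ell\le R/2$. Only obstacles within $d_\ell+4\sqrt n\,r_\ell<R$ of the origin contribute to the densities used.

For the corridor task, take $\bar\sigma(t)=2t\mathbf e$. ∎

## 4 Lower Bounds on the Speed

In the next two proofs, the obstacles read the past of $\sigma$ at finitely many times. At each such time they commit to a motion until the next one. Every partial motion used extends to an admissible one. Against a given real-time generator, induction over these times therefore defines a single admissible motion, on which we show that the generator fails. Unused obstacles are parked far away.

### 4.1 A Thin Moving Wall

The first construction develops Gillott's idea [8, Theorem 1.2] that vacancies in a wall can move faster than the obstacles forming it. Spreading the vacancies evenly gives the sharp dependence on $\lambda$.

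**Theorem 4.1.** *For each $n\ge3$ there are $c_2,C_2>0$ such that no real-time generator of speed $\lambda\ge1$ is valid if $R\ge C_2$ and $n_o\ge C_2R^{\,n-1-c_2/\lambda}$.*

**Proof.** If $\lambda\ge\log R$, the static wall of Proposition 2.4 suffices. Assume $\lambda<\log R$, and suppose a valid generator exists. Multiply lengths and times by $\sqrt n$. Speeds are unchanged, and the collision distance becomes $\sqrt n$.

Call $(\sigma_2,\sigma_3)$ the *shadow* of the center. We steer $O(R^{2-c_2/\lambda})$ points in the plane so that an integer point nearest to the shadow is always occupied. Place copies of this arrangement in the middle hyperplane of the corridor, one for each of the $O(R^{n-3})$ relevant integer values of coordinates $4,\dots,n$. The center must cross that hyperplane, and it collides when it does.

*Patterns.* Put

$$q=\lceil R^{1/4}\rceil,\quad J=\lfloor\tfrac12\log_4R\rfloor,\quad \eta=10^{-5}/\lambda,\quad s_k=4^kq^2,\quad p_k=\lceil q(1-\eta)^k\rceil.$$

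Then $s_J\le4R$, and $p_k\ge R^{1/8}$ for $0\le k\le J$. *Pattern $k$* is the set of $x\in\mathbb Z^2$ with $(x_1+x_2)\bmod q<p_k$. Pattern 0 is the full lattice. A *$k$-cell* is a half-open square of the grid $s_k\mathbb Z^2$.

*Swaps.* Suppose two $k$-cells share a side and carry patterns $k$ and $k+1$. We claim that the patterns can be exchanged in time $3\eta s_k$.

Consider each lattice line running through both cells, and divide it into groups of $q$ sites. Each group holds $p_k$ or $p_{k+1}$ points. The total on the line is the same before and after the exchange. The number of points in any initial run of groups changes by at most $(p_k-p_{k+1})s_k/q$. Matching the points in order therefore moves each by at most

$$2q+\frac{p_k-p_{k+1}}{p_{k+1}}s_k\le\big(2/q+2\eta+R^{-1/8}\big)s_k\le3\eta s_k.$$

The last inequality holds for large $R$ because $\lambda<\log R$. This proves the claim.

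*Initial arrangement.* Put pattern $J$ on a square of side $O(R)$ containing all points within sup-distance $2s_J$ of any possible shadow. For $k=J-1,\dots,0$, overwrite with pattern $k$ the $9\times9$ block of $k$-cells centered at the cell containing the origin. We have $p_k/q\le2(1-\eta)^k$, and $s_k^2(1-\eta)^k$ grows geometrically. The number of points is therefore

$$O\big(R^2(1-\eta)^J\big)=O\big(R^{2-c_2/\lambda}\big).$$

*Following the shadow.* Each level $k<J$ works in consecutive rounds of duration $s_k/\lambda$. At the start of a round, let $P$ be the $k$-cell containing the shadow. During the round we recenter the level-$k$ block at $P$. Its old central cell differs from $P$ by at most one in each index.

The old and new blocks both contain the $7\times7$ *core* centered at $P$, and both lie in the $11\times11$ square centered at $P$. This square minus the core is a connected ring of 72 cells. Both arrangements have 32 cells of pattern $k$ in the ring, and pattern $k+1$ in the others.

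At most $72^2$ adjacent swaps turn one arrangement into the other: give a leaf of a spanning tree its required pattern, delete that leaf, and repeat. These swaps fit in the round, since $72^2\cdot3\eta s_k<s_k/\lambda$.

Throughout the round, the core contains all points at sup-distance less than $2s_k$ from the shadow. The $11\times11$ square stays within sup-distance $7s_k<2s_{k+1}$ of the shadow. It thus lies in the current core of level $k+1$, or in the background square if $k=J-1$. Different levels therefore never interfere. The level-0 core carries the full lattice at rest, as required. ∎

### 4.2 Predicting a Slow Tube

A Lipschitz path is nearly affine at most times and scales. We use an elementary square-function form of this principle, in the spirit of Dorronsoro [11]. Assigning a separate team to each possible capture time also appears in [8].

**Theorem 4.2.** *For $n\ge2$ and $\varepsilon>0$ there are $c_3,R_0>0$ such that no real-time generator of speed $\lambda\le c_3\sqrt{\log R}$ is valid if $R\ge R_0$ and $n_o\ge R^{1+\varepsilon}$.*

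**Proof.** Suppose a valid generator exists. Extend each of its centers $\sigma$ constantly outside $[0,t_c]$. Put $J=\lfloor\log_2R\rfloor$, $h_k=2^k$, and

$$V_k(t)=\frac{\sigma(t)-\sigma(t-h_k)}{h_k},\qquad\Delta_k(t)=V_k(t)-V_k(t-h_k).$$

Since $V_{k+1}(t)$ is the average of $V_k(t)$ and $V_k(t-h_k)$, the parallelogram law gives

$$\sum_{t\in\mathbb Z}\|\Delta_k(t)\|^2=4\sum_{t\in\mathbb Z}\|V_k(t)\|^2-4\sum_{t\in\mathbb Z}\|V_{k+1}(t)\|^2.$$

The sum over $k$ is at most $4\sum_t\|V_0(t)\|^2\le44\lambda^2R$. Hence some integer $t^*\in[4R,5R]$ satisfies $\sum_{k=0}^J\|\Delta_k(t^*)\|^2\le88\lambda^2$.

Round $3\sqrt n\,\Delta_k(t^*)$ to a nearest $z_k^*\in\mathbb Z^n$. Rounding at most doubles the absolute value of each coordinate, so

$$\Big\|\frac{z_k^*}{3\sqrt n}-\Delta_k(t^*)\Big\|\le\frac16,\qquad\sum_{k=0}^J\|z_k^*\|^2\le B:=3168\,n\lambda^2. \tag{12}$$

The obstacles try every possibility. Use one obstacle for each triple $(t,z,G_{J+1})$, where $t\in[4R,5R]$ is an integer, $z\in(\mathbb Z^n)^{J+1}$ satisfies $\sum_k\|z_k\|^2\le B$, and $G_{J+1}$ belongs to a fixed $(R/6)$-net of $\mathbf Y$ with $O(1)$ points.

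This obstacle starts clear of $\mathbf S$ and reaches $G_{J+1}$ by time $3R\le t-h_J$. For $k=J,\dots,0$, at time $t-h_k$ it computes

$$G_k=2\sigma(t-h_k)-\sigma(t-2h_k)+\frac{h_kz_k}{3\sqrt n}.$$

It moves toward $G_k$ at unit speed for time $h_k/2$, stopping if it arrives. After the last move it waits until time $t$, and then leaves the corridor.

Consider the triple with $t=t^*$, $z=z^*$, and $G_{J+1}$ nearest to $\sigma(t^*)$. By (12), $\|G_k-\sigma(t^*)\|\le h_k/6$ for all $k\le J+1$. Thus $\|G_k-G_{k+1}\|\le h_k/2$, and this obstacle reaches each of its waypoints. At time $t^*$ it is within $1/6$ of the center, a collision.

It remains to count the obstacles. For every $x\ge1$, the number of sequences $z$ is at most

$$\exp(xB)\Big(\sum_{i\in\mathbb Z}\exp(-xi^2)\Big)^{n(J+1)}\le\exp\big(xB+4n(J+1)\exp(-x)\big).$$

Choose $x=x(n,\varepsilon)$ so that the second term in the exponent is at most $\frac\varepsilon3\log R$. Then choose $c_3$ so that the first term is too. We have used $O(R^{1+2\varepsilon/3})\le R^{1+\varepsilon}$ obstacles for large $R$. ∎

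### 4.3 The Optimal Speed

**Theorem 4.3.** *Let $n\ge3$ and $\varepsilon>0$. There are $c_0=c_0(n)>0$ and constants $c,C,R_0>0$ depending on $n,\varepsilon$ such that, whenever $R\ge R_0$ and $R^{1+\varepsilon}\le n_o\le c_0R^{n-1}$,*

$$c\,\Phi\le\lambda^*(R,n_o)\le C\,\Phi,\qquad \Phi=\sqrt{\log R}+\frac{\log R}{\log(R^{n-1}/n_o)}.$$

*Throughout this range, speed 3 suffices offline.*

**Proof.** Take $c_0<\min(c_1^2,\,C_2^{-2},\,320^{1-n})$ and put $X=\log(R^{n-1}/n_o)$. The offline claim is Proposition 2.4.

If $\lambda=2C_1\Phi$, then both $R^{-C_1/\lambda}$ and $c_1$ are at least $\exp(-X/2)$. Theorem 3.5 therefore applies and gives the upper bound.

Conversely, suppose a generator of speed $\lambda$ is valid. Theorem 4.2 gives $\lambda>c_3\sqrt{\log R}\ge1$ for large $R$. Theorem 4.1 then gives

$$\frac{c_2\log R}{\lambda}<X+\log C_2\le2X.$$

These two inequalities give the lower bound. ∎

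## 5 Controller Design

The center constructed in Section 3 is Lipschitz but has corners. The usual funnel cascade [1, 2, 12, 13] still applies, and we include its short proof.

Set $\nu_1=\sigma$ and $\rho_1=\rho>0$. For $i=1,\dots,N$ and any gains $\kappa_i>0$, define

$$e_i=\frac{x_i-\nu_i}{\rho_i},\qquad\nu_{i+1}=-\frac{\kappa_ie_i}{1-\|e_i\|^2},\qquad u=\nu_{N+1}. \tag{13}$$

For $i\ge2$, the constants $\rho_i>\|x_i(0)-\nu_i(0)\|$ are chosen successively.

**Theorem 5.1.** *Under Assumption 1, if $\sigma$ is Lipschitz and $\|y(0)-\sigma(0)\|<\rho$, then (13) keeps $y(t)\in\Gamma(t)$ for all $t$, with all signals bounded on bounded time intervals. In particular, under the hypotheses of Theorem 3.5, the output stays in $\mathbf Y\setminus\mathbf U(t)$ and satisfies $y(t_c)\in\mathbf T$ for every admissible motion.*

**Proof.** The closed loop has a unique maximal solution in the open set where all $\|e_i\|<1$. Restrict attention to a bounded part of its time interval.

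Suppose that $x_1,\dots,x_{i-1}$, $\nu_i$ and $\dot\nu_i$ are essentially bounded, as is true for $i=1$. Then $x_i$ is bounded, and hence so are $f_i$ and $g_i$. The difference $x_{i+1}-\nu_{i+1}$ is bounded for $i<N$ and zero for $i=N$. Thus $\rho_i\dot e_i-g_i\nu_{i+1}$ is bounded in norm by some $M$. Almost everywhere,

$$\frac{\rho_i}{2}\frac{d}{dt}\|e_i\|^2\le M-\frac{\kappa_ig_0\|e_i\|^2}{1-\|e_i\|^2}.$$

It follows that $\sup\|e_i\|<1$. Then $\nu_{i+1}$, $\dot e_i$ and $\dot\nu_{i+1}$ are bounded, which completes the induction.

On bounded time intervals the solution thus stays in a compact subset of its domain. It therefore exists for all time, and $\|e_1\|<1$ is the tube constraint. ∎

**Remark 5.2.** The lower bounds are not specific to tube-based control. For a fixed plant, disturbance and initial state with $y(0)=0$, the output of any deterministic causal controller is a generator with $\rho=0$. Theorems 4.1 and 4.2 therefore bound its worst-case peak output speed from below, even if the model is known and sensing is global.

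## 6 Comparison and Discussion

Table 1 lists consequences of Proposition 2.4 and Theorem 4.3 in three dimensions.

**Table 1.** Speed needed for the corridor task in $\mathbb R^3$ as $R\to\infty$.

| Number of obstacles | Offline | Real time |
|---|---|---|
| $R^{s}$, with $1<s<2$ fixed | at most 3 | $\Theta(\sqrt{\log R})$ |
| $R^2/\log R$ | at most 3 | $\Theta(\log R/\log\log R)$ |
| $cR^2$, with $c>0$ small and fixed | at most 3 | $\Theta(\log R)$ |
| $CR^2$, with $C$ large | no guarantee possible | no guarantee possible |

The result can also be read as a statement about clearance. In a corridor of physical radius $W$, the largest clearance that can be guaranteed offline has order $Wn_o^{-1/(n-1)}$. Suppose we accept a clearance smaller by a factor $F$. Within the range of Theorem 4.3, the speed ratio needed in real time has order

$$\sqrt{\log n_o}+\frac{\log n_o}{\log F}.$$

A sufficiently large constant $F$ thus costs a ratio of order $\log n_o$. Once $\log F$ reaches order $\sqrt{\log n_o}$, giving up further clearance within this range saves only a constant factor in speed.

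Compared with [1], the generator has an a priori speed bound and succeeds for every motion of the stated number of obstacles. Theorem 3.5 needs no assumption at the final time. If the nominal path stops at the center of the target, the tube stays safely in the target forever.

These guarantees have costs. The generator is recursive and uses memory, whereas the tube law of [1] is a closed-form differential equation. It needs bounds on the number and speed of the obstacles, and a sensing range comparable to the corridor radius. Its constants are far too large for direct use, and we report no experiments. The speed bound concerns the tube center and does not give a prescribed bound on the input $u$. Finally, we compare the worst-case guarantees of offline and real-time methods, not their performance on each individual motion.

## 7 Conclusion

For the corridor task in dimension at least three, we determined the least speed of a deterministic real-time STT up to constant factors, for large $R$ and $R^{1+\varepsilon}\le n_o\le c_0R^{n-1}$. A logarithmic speed advantage recovers the worst-case offline guarantee up to a constant factor, and no smaller order of speed does so. The tube can be enforced on unknown pure-feedback systems satisfying Assumption 1.

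Natural next questions are whether a closed-form tube law attains the same bounds, and how the answer changes under short-range sensing, randomization, or input constraints.

## References

[1] R. Das, S. Upadhyay, and P. Jagtap. Real-time spatiotemporal tubes for dynamic unsafe sets. arXiv:2512.06151.

[2] R. Das, A. Basu, and P. Jagtap. Spatiotemporal tubes for temporal reach-avoid-stay tasks in unknown systems. arXiv:2411.13834.

[3] A. S. Matveev, M. C. Hoy, and A. V. Savkin. Reactive kinematic navigation among moving and deforming obstacles with global proofs. arXiv:1403.4929.

[4] F. L. Chernous'ko. A problem of evasion from many pursuers. *Journal of Applied Mathematics and Mechanics*, 40, 1976.

[5] M. Abrahamsen, J. Holm, E. Rotenberg, and C. Wulff-Nilsen. Escaping an infinitude of lions. arXiv:2012.11181.

[6] A. Dumitrescu, I. Suzuki, and P. Żyliński. Offline variants of the "lion and man" problem. *Symposium on Computational Geometry*, 2007.

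[7] P. Balister, B. Bollobás, B. Narayanan, and A. Shaw. Catching a fast robber on the grid. arXiv:1609.01002.

[8] B. Gillott. A covering pursuit game. arXiv:2504.14265.

[9] W. B. Kinnersley and N. Townsend. Catching an infinitely fast robber on a grid. arXiv:2107.14193.

[10] J. E. Littlewood. *Littlewood's Miscellany*. Cambridge University Press, 1986.

[11] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society*, 95, 1985.

[12] C. P. Bechlioulis and G. A. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica*, 50, 2014.

[13] A. Ilchmann, E. P. Ryan, and C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations*, 7, 2002.
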